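# A Short Proof for the Weighted Markov Decision Process

Claude

*Autonomous unpublished manuscript*

Krass, Filar and Sinha (1992) considered finite Markov decision processes whose criterion is a weighted sum of the discounted and the long-run average reward. Their main theorem says that a backward recursion produces an ultimately deterministic policy that is ε-optimal from every initial state. We prove this by adding one state to the process and telescoping one sum. The proof allows any chain structure and compares the output directly with all history-dependent randomized policies. Of the two horizon rules in the original paper, the modified rule is proved valid for arbitrary rewards. The unmodified rule is proved valid for nonnegative rewards, and an example shows that it can fail otherwise.

*Subject classifications:* Dynamic programming, Markov, finite state: weighted discounted and average criteria.

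---

A finite Markov decision process (MDP) has a deterministic optimal policy under the discounted criterion, and also under the long-run average criterion. Krass, Filar and Sinha (1992), hereafter KFS, showed that a weighted sum of the two criteria may have no optimal policy at all. Their main result, Theorem 3, supplies a substitute. For each $\epsilon>0$, finitely many nonrandomized decision rules, computed backward and followed by an average-optimal policy, form an ε-optimal policy.

The recursion looks like ordinary dynamic programming, but the usual justification does not apply. The average reward is a lower limit, and a lower limit cannot be computed by conditioning.

**Example 1.** From state 1 the process moves with equal probabilities to states 2 and 3. Both are absorbing, and each has two actions, paying 0 and 1. Let $(x_t)$ be a sequence of zeros and ones whose averages have lower limit 0 and upper limit 1. Consider the policy that collects $x_t$ at stage $t$ in state 2, and $1-x_t$ in state 3. Each of its two continuations has average reward 0. Yet its average reward from state 1 is $1/2$.

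KFS get around this obstacle in several steps. They pass to Markov policies by the theorem of Derman and Strauch (1966), and then to ultimately deterministic policies, one initial state at a time, by a lemma whose proof is left to Krass (1989). On that class they establish a first-step decomposition. Finally, they carry ε-optimality through a sequence of processes with changing weights, making a further approximation at each step.

Our proof does not condition the average reward of a competing policy. It replaces the first $N$ stages of that policy by a single new state. The whole continuation then becomes one policy, started from one state of an ordinary finite MDP, and classical average optimality bounds it.

Section 1 fixes the notation and states the two classical facts that we use. Section 2 gives a short reduction showing that ε-optimal ultimately deterministic policies exist. Section 3, which does not depend on Section 2, contains the complete proof of the main theorem (Lemma 1 and Theorem 2) and then discusses the choice of horizon.

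The algorithm, the average-optimal tail and the error bound are due to KFS. Filar and Vrieze (1992) study weighted criteria in stochastic games. Feinberg and Shwartz (1994) obtain policies with a finite head and a stationary tail for sums of discounted criteria. Fernández-Gaucherand, Ghosh and Marcus (1994) treat general state spaces, and Feinberg and Shwartz (2002) survey the subject. Our tools are also familiar: an artificial initial state, a policy defined by conditional probabilities as in Derman and Strauch, the finite-horizon verification argument, and the reading of discounting as stopping (Shapley 1953). What we offer is their use to shorten the proof. We have not examined the proofs in Krass's thesis or in the four works on weighted criteria just listed, so our detailed comparison is with KFS.

## 1. NOTATION AND PRELIMINARIES

The process $\Gamma$ has a finite state set $E$ and finite nonempty action sets $A(j)$. Action $a$ in state $j$ pays $r_{ja}$ and leads to state $l$ with probability $p_{jal}$. The state, action and reward at stage $t=1,2,\ldots$ are $X_t$, $Y_t$ and $R_t$.

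A *policy* may randomize and may use the entire history. It is *deterministic* if it always applies the same map from states to actions. It is *ultimately deterministic* if it has the form $(f^1,\ldots,f^N,g,g,\ldots)$, where each rule $f^t$ depends only on the current state and $g$ is deterministic. In the policies we construct, the rules $f^t$ are also nonrandomized.

We write $P_f$ and $\mathbb E_f$ for probability and expectation under the policy $f$, with the initial state $i$ understood. For a fixed $\alpha\in[0,1)$, the discounted and average rewards are

$$\psi_i(f)=\sum_{t=1}^\infty\alpha^{t-1}\mathbb E_fR_t,\qquad \phi_i(f)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_fR_t. \tag{1}$$

Their suprema over all policies are $v(\alpha,i)$ and $v(i)$, respectively.

**Weighted Reward Criterion.** Fix $\lambda_1,\lambda_2\ge0$ and put $c_t=\lambda_1(1-\alpha)\alpha^{t-1}$. The weighted reward is

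$$\omega_i(f)=\lambda_1(1-\alpha)\psi_i(f)+\lambda_2\phi_i(f)=\sum_{t=1}^\infty c_t\,\mathbb E_fR_t+\lambda_2\phi_i(f). \tag{2}$$

We write $\omega_i[\lambda_1,\lambda_2]$ when the weights need to be shown. A policy $f^*$ is *ε-optimal* if $\omega_i(f^*)\ge\omega_i(f)-\epsilon$ for every policy $f$ and every $i\in E$.

We use two classical facts about finite MDPs (see Derman 1970).

**(A)** Some deterministic policy $g$ is *average-optimal*, that is, $\phi_i(g)=v(i)$ for every state $i$.

**(B)** Under a deterministic policy the averages in (1) converge. This is the Cesàro convergence of the powers of a finite stochastic matrix.

KFS use both facts as well, and their algorithm takes the policy in (A) as an input.

Deleting or inserting finitely many stages does not change an average reward, and limits commute with finite sums. Hence (B) gives

$$\phi_i(f)=\mathbb E_f\,\phi_{X_{N+1}}(h)\quad\text{if $f$ follows a deterministic policy $h$ after stage $N$.} \tag{3}$$

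## 2. EXISTENCE OF ε-OPTIMAL POLICIES

Once the series in (2) is truncated, the weighted reward is itself the average reward of a finite MDP. Existence therefore requires no recursion.

**Theorem 1.** *For every finite MDP, $\alpha\in[0,1)$, $\lambda_1,\lambda_2\ge0$ and $\epsilon>0$, there is an ε-optimal ultimately deterministic policy.*

**Proof.** Choose $N\ge1$ with $\lambda_1\alpha^N\max_{j,a}|r_{ja}|\le\epsilon/2$. Build a finite MDP from the states $(j,t)$, $j\in E$, $1\le t\le N+1$, and some absorbing states, as follows. For $t\le N$, action $a\in A(j)$ in $(j,t)$ pays nothing. With probability $1/2$ it leads to an absorbing state that pays $2^tc_tr_{ja}$ per stage, and with probability $p_{jal}/2$ it leads to $(l,t+1)$. The states $(j,N+1)$ form a copy of $\Gamma$ with rewards multiplied by $2^N\lambda_2$.

No choices remain after absorption, so policies started at $(i,1)$ correspond to policies $f$ of $\Gamma$ started at $i$. Absorption occurs at stage $t\le N$ with probability $2^{-t}$, whatever the states and actions. Thus the expected reward at any stage $s>N$ is $\sum_{t\le N}c_t\mathbb E_fR_t+\lambda_2\mathbb E_fR_s$, and the average reward is

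$$\sum_{t=1}^Nc_t\,\mathbb E_fR_t+\lambda_2\phi_i(f).$$

This is within $\epsilon/2$ of $\omega_i(f)$. By (A), one deterministic policy of the new MDP maximizes it for all $i$. As a policy of $\Gamma$, that policy is ultimately deterministic and ε-optimal. ∎

## 3. VALIDITY OF THE ALGORITHM FOR GENERAL FINITE MDPs

We now prove the full theorem, in which the tail is any prescribed average-optimal deterministic policy and the head is computed. The following lemma deals with the obstacle of Example 1.

**Lemma 1.** *For every policy $f$, initial state $i$ and integer $N\ge1$,*

$$\phi_i(f)\le\mathbb E_f\,v(X_{N+1}). \tag{4}$$

**Proof.** Form $\Gamma'$ by adding to $\Gamma$ a new state 0. Its only action pays nothing and leads to $j\in E$ with probability $\mu_j=P_f(X_{N+1}=j)$. Write $\phi'$ for the average reward in $\Gamma'$.

Let $f'$ be the policy which, having observed $(j_1,a_1,\ldots,j_s)$ since leaving 0, chooses $a$ with probability

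$$P_f(Y_{N+s}=a\mid X_{N+1}=j_1,\,Y_{N+1}=a_1,\ldots,X_{N+s}=j_s),$$

and acts arbitrarily if the condition has probability zero. The two processes have the same transition probabilities on $E$. By induction on $s$, the trajectory of $f'$ after leaving 0 therefore has the law of $(X_{N+1},Y_{N+1},\ldots)$ under $f$. In particular, $\phi_i(f)=\phi'_0(f')$.

By (A), $\Gamma'$ has an average-optimal deterministic policy $h$. Applying (3) to the first stage of $\Gamma'$, we obtain

$$\phi_i(f)=\phi'_0(f')\le\phi'_0(h)=\sum_j\mu_j\phi_j(h)\le\sum_j\mu_jv(j).\qquad∎$$

**Theorem 2.** (The Algorithm of KFS) *Let $\Gamma$ be a finite MDP, and let $\alpha\in[0,1)$, $\lambda_1,\lambda_2\ge0$ and $\epsilon>0$.*

*Step 0. Take any average-optimal deterministic policy $g$, and let $\delta=\max_j\,[v(\alpha,j)-\psi_j(g)]$. Take any integer $N\ge1$ with $c_{N+1}\delta\le\epsilon$. Set*

$$W_{N+1}(j)=c_{N+1}\psi_j(g)+\lambda_2v(j),\qquad j\in E.$$

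*Step 1. For $t=N,\ldots,1$ and each $j\in E$, set*

$$W_t(j)=\max_{a\in A(j)}\Big\{c_tr_{ja}+\sum_lp_{jal}W_{t+1}(l)\Big\}, \tag{5}$$

*and let $f^t(j)$ be any maximizing action.*

*Then $f^*=(f^1,\ldots,f^N,g,g,\ldots)$ is ε-optimal, and $\omega_i(f^*)=W_1(i)$ for all $i\in E$.*

**Proof.** Fix the initial state $i$. For an arbitrary policy $f$, put

$$J(f)=\sum_{t=1}^Nc_t\,\mathbb E_fR_t+\mathbb E_fW_{N+1}(X_{N+1}).$$

It suffices to show that

$$\omega_i(f)-\epsilon\;\le\;J(f)\;\le\;W_1(i)\;=\;J(f^*)\;=\;\omega_i(f^*). \tag{6}$$

Given a history ending with $X_{N+1}=j$, the rest of $f$ is a policy started at $j$. Its discounted reward is at most $v(\alpha,j)\le\psi_j(g)+\delta$. Averaging over these histories gives

$$\sum_{t>N}c_t\,\mathbb E_fR_t\le c_{N+1}\,\mathbb E_f\,\psi_{X_{N+1}}(g)+\epsilon.$$

Adding $\lambda_2$ times (4), and the first $N$ terms of (2), yields the first inequality in (6).

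Next, (5) implies that for $1\le t\le N$,

$$c_t\,\mathbb E_fR_t\le\mathbb E_fW_t(X_t)-\mathbb E_fW_{t+1}(X_{t+1}),$$

with equality when $f=f^*$. Summing over $t$ gives $J(f)\le W_1(i)=J(f^*)$.

Finally, $f^*$ follows $g$ after stage $N$. Hence $\sum_{t>N}c_t\mathbb E_{f^*}R_t=c_{N+1}\mathbb E_{f^*}\psi_{X_{N+1}}(g)$, and (3) gives $\phi_i(f^*)=\mathbb E_{f^*}v(X_{N+1})$. Thus $\omega_i(f^*)=J(f^*)$. ∎

**Remark 1.** In Step 1, KFS write $\omega_l[\alpha^t\lambda_1,\lambda_2](f^{t+1},\ldots,f^N,g,g,\ldots)$ where we write $W_{t+1}(l)$. These numbers are equal. For $t=N$ this is the definition of $W_{N+1}$. For $t<N$ it is the last assertion of Theorem 2, with $(\alpha^t\lambda_1,N-t)$ in place of $(\lambda_1,N)$. The two recursions therefore select the same actions. Theorem 2 of KFS and their equation (8) follow at once, since $f^*$ has the prescribed tail $g$ and serves every initial state.

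**Remark 2.** KFS give two rules for the horizon. Their Modified Step 0 selects the least $N$ allowed in Theorem 2, so it is valid for arbitrary rewards. The Step 0 printed in their Theorem 3 selects the least $N\ge1$ with $c_{N+1}v(\alpha,j)\le\epsilon$ for all $j$. If the rewards are nonnegative, then $\delta\le\max_jv(\alpha,j)$, and Theorem 2 covers this rule too. Nonnegativity can always be arranged by adding a constant to the rewards, which does not affect ε-optimality. Without this normalization the unmodified rule can fail, as the next example shows.

**Example 2.** Subtract 12 from every reward in Example 2 of KFS. In state 1 one may then stay and receive $-12$, or move to state 2 and receive $-22$. State 2 pays 0 and returns to state 1. Let $\alpha=1/2$, $\lambda_1=1/4$ and $\lambda_2=3/4$.

The only average-optimal deterministic policy $g$ always moves, and it has $\phi_1(g)=-11$ and $\psi_1(g)=-88/3$. Let $g_\tau$ stay in state 1 for $\tau$ stages and then follow $g$. Then

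$$\psi_1(g_\tau)=-24-\tfrac{16}{3}\,2^{-\tau},\qquad\omega_1(g_\tau)=-\tfrac{45}{4}-\tfrac23\,2^{-\tau}.$$

No reward is positive, so the unmodified rule selects $N=1$ for every $\epsilon$. From state 1 the output acts as $g_0$ or $g_1$, and so falls at least $1/3$ short of $\sup_\tau\omega_1(g_\tau)$. It is not ε-optimal for any $\epsilon<1/3$.

**Remark 3.** In view of (3), Lemma 1 is the lemma that KFS quote from Krass (1989), here proved for all policies. It can also be derived from stronger forms of (A), such as optimality for the upper limit of the averages (Puterman 1994, Chapter 9) or for every patient valuation (Neyman 2023; see also Flesch et al. 2026, Theorem 2). The added state makes these unnecessary.

The chain (6) replaces the rest of the original argument. It holds for every competing policy and every initial state. We therefore need no reduction to Markov policies, no preliminary existence theorem for a fixed initial state, and no induction on ε-optimality across processes with different weights.
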